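\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[mathscr]{eucal}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\theoremstyle{remark}
\newtheorem{Example}{Example}

\newcommand{\V}{\mathcal V}
\newcommand{\R}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\ratio}{ratio}

\title[Undecidability for partial distance correlation]
{Compatibility of Partial Distance Correlations Is Undecidable for a Fixed Number of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Partial distance correlation is defined by projection in a Hilbert space whose inner product is the squared distance covariance. For samples, a representation theorem of Sz\'ekely and Rizzo shows that every configuration in this space comes from data. We prove that the configurations coming from populations have no comparable description. There is a fixed $K$ such that no algorithm decides whether given rational values, prescribed for some of the distance correlations and partial distance correlations among $K$ variables, can be attained exactly. This holds for real random variables and equally for random vectors of arbitrary dimensions, with finite first moments. Likewise, for a fixed number of nonconstant variables, the validity of a strict linear inequality among squared distance covariances is undecidable. The proofs express Diophantine equations through pairwise independence and linear relations between distance functions. For real variables, an arbitrarily small tolerance in the distance correlations restores decidability.
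\end{abstract}

\keywords{partial distance correlation, distance covariance, compatibility problem, Hilbert's tenth problem}

\maketitle

\section{Introduction}\label{S1}

The distance covariance $\V(X,Y)$ of two random vectors with finite first moments vanishes exactly when they are independent, and so does its standardized form, the distance correlation $\R(X,Y)$ \cite{srb07}. Sz\'ekely and Rizzo \cite{sr14} treated $\V^2$ as the inner product of a Hilbert space and defined partial distance correlation (pdCor) by orthogonal projection. Their population coefficient is
\begin{equation}\label{pdcor}
\R^*(X,Y;Z)=\frac{\R^2(X,Y)-\R^2(X,Z)\R^2(Y,Z)}
{\sqrt{1-\R^4(X,Z)}\,\sqrt{1-\R^4(Y,Z)}},
\end{equation}
with the value $0$ when the denominator vanishes. This paper concerns the question of which values of these coefficients can occur together.

For the sample coefficients the answer is known. The sample Hilbert space has dimension $n(n-3)/2$, and by \cite[Theorem~2]{sr14} each of its elements is the $\mathcal U$-centered distance matrix of $n$ points in a Euclidean space. Every correlation matrix is therefore the matrix of bias-corrected distance correlations of some multivariate data. Whether a list of values is attainable can then be decided by elementary real algebra, just as for Pearson's partial correlations.

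For populations there is at least one more constraint, namely $\V^2\ge0$. One might hope that, for each number of variables, finitely many further inequalities would complete a population version of the representation theorem. We show that this is impossible, whatever dimensions are allowed for the vectors.
\begin{enumerate}
\item For a fixed $k$, it is undecidable whether an integer matrix $(c_{ij})$ satisfies $\sum c_{ij}\V^2(X_i,X_j)>0$ for all nonconstant $X_1,\dots,X_k$. This is so even when the weak inequality is an immediate consequence of the Hilbert space structure and of $\V^2\geq 0$ (Theorem~\ref{T1}).
\item For a fixed $K$, it is undecidable whether rational values prescribed for some of the coefficients $\R^2(X_i,X_j)$ and $\R^*(X_i,X_j;X_l)$ of $K$ variables are attainable (Theorem~\ref{T2}).
\item For real variables, exactness is essential. The distance correlations of $k$ real variables can be matched within $\varepsilon$ by variables with $O((k/\varepsilon)^7)$ values, which makes the approximate problem for distance correlations decidable (Theorem~\ref{T3}).
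\end{enumerate}

Compatibility problems have been studied for other pairwise measures of dependence; see Embrechts, Hofert and Wang \cite{ehw16} for tail dependence, and Wang, Wang and Wang \cite{www19} and Hofert and Koike \cite{hk19} for rank correlations. Jan{\ss}en, Neblung and Stoev \cite{jns} proved that the tail dependence problem is NP-complete when the number of variables is part of the input. We know of no earlier published hardness result for the compatibility of distance correlations.

The closest undecidability results come from other fields. Our use of Hilbert's tenth problem follows the example of Hatami and Norine \cite{hn11}, who treated linear inequalities between graph densities. Li \cite{li23} and K\"uhne and Yashfe \cite{ky} proved that implication between conditional independence statements is undecidable, and the preprints \cite{bag1,bag2} treat unconditional information inequalities. Those problems refer to joint distributions of arbitrarily large groups of variables, whereas (\ref{pdcor}) depends only on bivariate distributions. Finally, squared distance covariances are inner products of positive operators (compare \cite{ssgf13}). Gram matrices of positive operators \cite{lp15} describe quantum correlations \cite{sv17}, for which undecidability is known \cite{mip}, even in fixed size \cite{fms}. The operators there are arbitrary and need not come from random vectors, and we do not use those results.

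The difficulty is that very little can be said with pairwise distance covariances. One can say that two variables are independent, and one can impose a linear relation $\sum b_i|X_i-X_i'|=0$. Such a relation does not directly express addition, because $|X-X'|+|Y-Y'|$ is the distance function of $X+Y$ only if $X$ and $Y$ are comonotone. Our solution is to work modulo the distance functions of variables that agree at two reference points. In the quotient, the distance function of a suitably normalized variable depends \emph{linearly} on the variable. Addition and independence then force a distribution to be invariant under a cyclic shift, and the length of the cycle is an integer. A separate argument forces random vectors to lie on lines.

Section~\ref{S2} collects definitions and quoted results. Section~\ref{S3} contains the main construction, and Section~\ref{S4} converts it into prescribed values of pdCor. Consequences and the approximation theorem are in Section~\ref{S5}, and Section~\ref{S6} is a summary. The longer proofs are in Appendix~\ref{App}.

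\section{Background}\label{S2}

\subsection{Notation}
Random vectors take values in Euclidean spaces and have finite first moments. A prime on a random variable denotes an independent copy. \emph{Nonconstant} means not almost surely constant, and \emph{simple} means real valued with finitely many values. For simple $X$ put $\Delta(X)=\max X-\min X$.

Given finitely many random vectors, let $\Omega$ be the closed support of their joint distribution. We regard the vectors as coordinate functions on $\Omega$. They are then continuous, and every nonempty relatively open subset of $\Omega$ has positive probability. The distance function of $X$ is
$$d_X(\omega,\omega')=|X(\omega)-X(\omega')|.$$
Real variables $X,Y$ are \emph{comonotone} if $(X(\omega)-X(\omega'))(Y(\omega)-Y(\omega'))\ge0$ for all $\omega,\omega'\in\Omega$.

\subsection{Population dCov and pdCor}
The double centered distance function is
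$$A_X(\omega,\omega')=d_X(\omega,\omega')-h_X(\omega)-h_X(\omega'),$$
where $h_X(\omega)=\E|X(\omega)-X'|-\frac12\E|X-X'|$ is continuous. The function $A_X$ is square integrable, and
\begin{equation}\label{ip}
\V^2(X,Y)=\E[A_XA_Y]\ge0,
\end{equation}
with equality if and only if $X$ and $Y$ are independent; see \cite{srb07,lyons,janson} and \cite[Section~4]{sr14}. For nonconstant vectors we write
$$r(X,Y)=\R^2(X,Y)=\frac{\V^2(X,Y)}{\V(X,X)\V(Y,Y)}\in[0,1].$$
If either vector is constant, $r(X,Y)=0$ by convention. For real $X$, double centering the identity $|x-x'|=\int(\one_{x>s}-\one_{x'>s})^2ds$ gives
\begin{equation}\label{cuts}
A_X(\omega,\omega')=-2\int f_s(\omega)f_s(\omega')\,ds,\qquad f_s=\one_{X>s}-P(X>s).
\end{equation}
In particular, for two-valued real variables $r$ is the squared Pearson correlation.

\subsection{Decision problems}\label{S23}
We use two classical theorems. By Tarski's theorem \cite{tarski}, the truth of a first-order sentence about the ordered field of real numbers is decidable, and every set defined by a first-order formula is semialgebraic.

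By the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{davis}, every computably enumerable set $\cS$ of positive integers is Diophantine. Introducing unknowns for intermediate results, we may state it as follows. There is a finite list of equations of the forms
\begin{equation}\label{dioph}
n_i=1,\qquad n_i+n_j=n_l,\qquad n_in_j=n_l
\end{equation}
that has a solution in positive integers with $n_1=a$ if and only if $a\in\cS$. By adding equations $1\cdot n_j=n_j$, we may assume that every unknown occurs in a product equation. Some computably enumerable sets are undecidable.

\section{Linear relations between distance functions}\label{S3}

\subsection{Systems}

\begin{Definition}\label{defsys}
A \emph{system} consists of finitely many variables and finitely many conditions, each of one of the following forms:
\begin{itemize}
\item[(I)] $X_i$ and $X_j$ are independent;
\item[(L)] $\sum_i b_id_{X_i}=0$ on $\Omega\times\Omega$, where the $b_i$ are given integers.
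\end{itemize}
A \emph{solution} is a family of nonconstant random vectors satisfying the conditions. It is a \emph{real solution} if all of them are real valued.
\end{Definition}

To a system we attach the following linear form in the squared distance covariances:
\begin{equation}\label{Phi}
\Phi=\sum_{\mathrm{(I)}}\V^2(X_i,X_j)+\sum_{\mathrm{(L)}}\ \sum_{i,j}b_ib_j\V^2(X_i,X_j).
\end{equation}

\begin{Lemma}\label{L1}
Always $\Phi\ge0$, and $\Phi=0$ if and only if all conditions of the system hold.
\end{Lemma}

\begin{proof}
The terms of type (I) are covered by (\ref{ip}). A term of type (L) equals $\E(\sum b_iA_{X_i})^2$, so it is nonnegative and vanishes when (L) holds. Conversely, if it vanishes, then by continuity $\sum b_id_{X_i}(\omega,\omega')=h(\omega)+h(\omega')$ on all of $\Omega\times\Omega$, where $h=\sum b_ih_{X_i}$. Taking $\omega=\omega'$ gives $h=0$.
\end{proof}

We now introduce several abbreviations, each standing for finitely many conditions (I) and (L). A variable called \emph{new} is introduced afresh each time the abbreviation is used. We first determine what the conditions force. Solutions are constructed in Proposition~\ref{P2}.

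\subsection{Order, two values, and collinearity}
The statement that $Y_1,\dots,Y_m$ are \emph{aligned} abbreviates $d_Z=d_{Y_1}+\dots+d_{Y_m}$, with $Z$ new.

\begin{Lemma}\label{L2}
For real $Y_1,\dots,Y_m$, a real $Z$ with $d_Z=\sum d_{Y_j}$ exists if and only if the $Y_j$ are pairwise comonotone after suitable changes of sign. If $X$ and $Y$ are nonconstant and comonotone, then $X$ and $-Y$ are not comonotone.
\end{Lemma}

The statement that $B_1,B_2$ are \emph{paired} abbreviates the following conditions, with new $R,S,D$. The variables $B_1,B_2$ are independent, each of $S,D$ is aligned with each of $B_1,B_2$, and
\begin{equation}\label{pair}
d_{B_1}+d_{B_2}+d_R=d_S+d_D .
\end{equation}
If $B_1,B_2$ are independent with values $\{0,\alpha\}$, these conditions hold with $S=B_1+B_2$, $D=B_1-B_2$ and $R=|D|$.

\begin{Lemma}\label{L3}
In a real solution, paired variables take exactly two values each, and $\Delta(B_1)=\Delta(B_2)$.
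\end{Lemma}

The next lemma reduces arbitrary dimensions to dimension one.

\begin{Lemma}\label{L4}
Let $X,Y,V_1,V_2$ be nonconstant random vectors such that $X,Y$ are independent and $V_1,V_2$ are independent. Suppose that each of $X,Y$ is aligned with each of $V_1,V_2$, the four new variables being random vectors of any dimensions. Then $X$ lies almost surely on a fixed line.
\end{Lemma}

Lemmas~\ref{L2}--\ref{L4} are proved in Appendices~\ref{pL2}--\ref{pL4}.

\subsection{Addition}
In this subsection and the next we consider real solutions. Call a variable \emph{binary} if it is paired with a new variable. Call it a \emph{unit} if it is paired with one variable $B_0$ common to the whole system. After a common rescaling, every unit takes two values at distance $1$.

The \emph{frame} consists of units $U_1,U_2,T,T_2$ and three more variables $H,R_0,S_0$. The statement that $W$ is \emph{neutral} abbreviates the conditions that $W,H,U_1$ are aligned and that $W,H,U_2$ are aligned. We require that $U_1,U_2$ be independent, that $T,U_1$ be aligned, that $S_0$ be neutral, and that
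\begin{equation}\label{frame}
d_{U_1}+d_{U_2}+d_{R_0}=d_{S_0}+d_T+d_{T_2}.
\end{equation}

Given two points $o,t\in\Omega$, consider the Gromov product
\begin{equation}\label{hat}
\wh X(\omega)=\tfrac12\{d_X(\omega,o)-d_X(\omega,t)+d_X(o,t)\}.
\end{equation}
If $X(o)\le X(t)$, then $\wh X$ is obtained by truncating $X$ to $[X(o),X(t)]$ and subtracting $X(o)$. Otherwise the same is true of $-X$. Thus $\wh X$ is a continuous monotone function of $X$, and
$$0=\wh X(o)\le\wh X\le\wh X(t)=d_X(o,t).$$
In particular, the map $X\mapsto\wh X$ preserves independence.

\begin{Lemma}\label{L5}
In a real solution of a system containing the frame, $o$ and $t$ can be chosen so that:
\begin{enumerate}
\item[(i)] $\wh W=0$ for every neutral $W$;
\item[(ii)] $\wh X$ and $\wh Y$ are comonotone whenever $X$ and $Y$ are aligned;
\item[(iii)] $\wh T$ and $\wh U_1$ are indicators, $\wh T\le\wh U_1$, and $\wh T(t)=1$.
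\end{enumerate}
\end{Lemma}

\begin{proof}
Changes of sign do not affect a solution. By Lemma~\ref{L2}, each of $U_1$, $U_2$ and the neutral variables has a unique sign that makes it comonotone with $H$. With these signs, every neutral $W$ is comonotone with both $U_1$ and $U_2$. By independence there are $o,t$ with $U_1(o)<U_1(t)$ and $U_2(o)>U_2(t)$. Then $W(o)\le W(t)\le W(o)$, which proves (i).

In (ii), $\wh X$ is comonotone with $\wh Y$ or with $-\wh Y$. If both are nonconstant, both increase strictly from $o$ to $t$, so the first case holds. If one is constant there is nothing to prove.

At $(o,t)$ the left side of (\ref{frame}) is at least $2$, and $d_{S_0}(o,t)=0$. Hence $d_T(o,t)=1$. So $\wh T$ and $\wh U_1$ are indicators equal to $1$ at $t$, and by (ii) one is at most the other. Exchanging $o$ and $t$ replaces them by $1-\wh T$ and $1-\wh U_1$ and preserves (i) and (ii). This gives (iii).
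\end{proof}

Fix such $o$ and $t$. A linear equation in square brackets, $[\sum b_iX_i=0]$, abbreviates
\begin{equation}\label{bracket}
\sum b_i(d_{X_i}-d_{W_i})=0,\qquad W_i\text{ new and neutral}.
\end{equation}
Since (\ref{hat}) is linear in $d_X$, it implies $\sum b_i\wh X_i=0$ on $\Omega$. We freely write terms on either side of a bracketed equation.

The statement that $F$ is an \emph{event variable} abbreviates the conditions that $F$ is a unit and $[F+\bar F=U_1+T]$, where $\bar F$ is a new unit. The right side is $2$ wherever $\wh T=1$. Hence $\wh F$ is a nonconstant indicator with $\wh T\le\wh F$. We put
$$w(F)=\E[\wh F-\wh T]\ge0 .$$

Let $F$ be an event variable or $T$. The statement that $J$ is a \emph{multiple of} $F$ abbreviates the conditions that $J$ is binary and $[J_2=J+F]$, where $J_2$ is new and binary. Then $\wh J+\wh F$ takes only its values at $o$ and at $t$, and therefore $\wh J=\wh J(t)\wh F$. A \emph{number variable} is a multiple $N$ of $T$. Its \emph{value} is $\wh N(t)\ge0$.

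\subsection{Integers}
Let $N$ be a number variable and let $G,F$ be event variables. We define the abbreviation $\ratio(N;G,F)$ using new event variables $C,Q$, a new multiple $J$ of $F$, and new variables $X,Y,Z$. Each of $X,Y$ is independent of $C$, the variables $X,Z$ are aligned, and
\begin{equation}\label{ratio}
[C+2T=G+F+Q],\qquad [Z=X+C],\qquad [Y+T+J=X+G+N].
\end{equation}

\begin{Proposition}\label{P1}
Suppose that a real solution satisfies $\ratio(N;G,F)$, and let $n$ be the value of $N$. Then $w(G)=n\,w(F)$. If $w(G)>0$, then $n$ is a positive integer.
\end{Proposition}

\begin{proof}
On the event $\wh C=0$, which has positive probability, we have $\wh T=0$. The first equation then gives $\wh G=\wh F=0$, and the third gives $\wh Y=\wh X$. Since $\wh X$ and $\wh Y$ are each independent of $\wh C$, they have the same distribution. In particular their maxima $\wh X(t)$ and $\wh Y(t)$ agree, and the third equation at $t$ gives $\wh J(t)=n$. Thus
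\begin{equation}\label{steps}
\wh Y-\wh X=(\wh G-\wh T)-n(\wh F-\wh T).
\end{equation}
Taking expectations proves the first claim. The two indicators in parentheses add up to $\wh C-\wh Q\le1$, so $\wh Y-\wh X\in\{0,1,-n\}$.

Let $x<y$ belong to the support of $\wh X$. By independence, $\Omega$ contains points where $(\wh X,\wh C)$ is arbitrarily close to $(x,1)$, and points where it is arbitrarily close to $(y,0)$. As $\wh X+\wh C$ is comonotone with $\wh X$, we get $x+1\le y$. The support of $\wh X$ is therefore a finite set whose points are at least $1$ apart.

Suppose that $w(G)>0$, so that $n>0$. Draw an arc from $x$ to $y\ne x$ whenever $P(\wh X=x,\wh Y=y)>0$. There is at least one arc. The marginals are equal, so these probabilities form a balanced flow, and there is a directed cycle. From its lowest vertex $x$ the cycle visits $x+1,\dots,x+j$ for some $j\ge1$, and then moves to $x+j-n\in[x,x+j)$. By the separation of the support, this point is one of $x,\dots,x+j-1$. Hence $n$ is an integer.
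\end{proof}

\subsection{Representation of Diophantine equations}\label{S35}
Fix a computably enumerable set $\cS$, its equations (\ref{dioph}), and a positive integer $a$. Start with the frame and a number variable $N_i$ for each unknown. Impose $[N_1=aT]$. For the equations $n_i=1$ and $n_i+n_j=n_l$ impose $[N_i=T]$ and $[N_i+N_j=N_l]$. For each equation $n_in_j=n_l$ take new event variables $F_1,\dots,F_4$, require $F_3$ and $F_4$ to be independent, and impose
\begin{equation}\label{product}
\ratio(N_i;F_2,F_1),\qquad\ratio(N_j;F_3,F_2),\qquad\ratio(N_l;F_3,F_1).
\end{equation}
Call the resulting system $\Sigma_a^0$. Let $\Sigma_a$ be obtained by attaching the conditions of Lemma~\ref{L4}, with new $Y,V_1,V_2$, to every variable $X$ of $\Sigma_a^0$. The variables of $\Sigma_a$ do not depend on $a$. The parameter occurs only as a coefficient in one condition (L).

Suppose that $\Sigma_a$ has a solution. By Lemma~\ref{L4}, each variable of $\Sigma_a^0$ lies on a line, and isometric coordinates on these lines give a real solution of $\Sigma_a^0$. In (\ref{product}) we have $w(F_3)>0$. Otherwise $\wh F_3=\wh T\le\wh F_4$, which is impossible for independent nonconstant indicators. Let $n_i,n_j,n_l$ be the values of the three number variables. Proposition~\ref{P1} gives
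$$0<w(F_3)=n_jw(F_2)=n_jn_iw(F_1),\qquad w(F_3)=n_lw(F_1).$$
So these values are positive integers, and $n_in_j=n_l$. The other equations follow by evaluating the brackets at $t$. Thus $a\in\cS$.

The converse is proved in Appendix~\ref{pP2}, together with a bound needed in Section~\ref{S4}.

\begin{Proposition}\label{P2}
If $a\in\cS$, then $\Sigma_a$ has a solution in simple variables. It can be chosen so that every variable satisfies
\begin{equation}\label{spread}
\Var X\ge q\,\Delta(X)^2,
\end{equation}
where $q\in(0,1/4]$ is an absolute constant.
\end{Proposition}

Applying Lemma~\ref{L1} to $\Sigma_a$, we obtain our first theorem.

\begin{thm}\label{T1}
For every computably enumerable set $\cS$ of positive integers, there are an integer $k$ and integer polynomials $c_{ij}$ of degree at most two such that, for every positive integer $a$,
\begin{equation}\label{ineq}
\sum_{i,j=1}^kc_{ij}(a)\,\V^2(X_i,X_j)\ge0
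\end{equation}
for all random vectors with finite first moments, and the following are equivalent:
\begin{enumerate}
\item[(i)] $a\in\cS$;
\item[(ii)] equality holds in (\ref{ineq}) for some nonconstant simple random variables;
\item[(iii)] equality holds in (\ref{ineq}) for some nonconstant random vectors.
\end{enumerate}
In particular, for some fixed $k$, no algorithm decides whether a strict linear inequality with integer coefficients among squared distance covariances holds for all nonconstant $X_1,\dots,X_k$. This is true whether the dimensions of the $X_i$ are prescribed or unrestricted.
\end{thm}

\section{Prescribed partial distance correlations}\label{S4}

\subsection{The compatibility problem}
A \emph{specification} is a finite list of equations
$$\R^2(X_i,X_j)=\rho_{ij},\qquad \R^*(X_i,X_j;X_l)=\rho_{ijl}$$
with rational right sides, for some pairs and triples of distinct indices.

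\begin{thm}\label{T2}
For every computably enumerable set $\cS$ of positive integers, there are an integer $K$ and an algorithm that produces from each positive integer $a$ a specification on $K$ variables, with the following properties. If $a\in\cS$, it is satisfied by simple random variables. If $a\notin\cS$, it is not satisfied by any random vectors with finite first moments. In particular, for some fixed $K$, satisfiability of specifications is undecidable, whether the dimensions are prescribed or unrestricted.
\end{thm}

\begin{proof}
We give every variable $X$ below a duplicate $X^*$ and prescribe $r(X,X^*)=1$. This forces all variables to be nonconstant. For nonconstant vectors,
\begin{equation}\label{zero}
\R^*(X,Y;Z)=0\iff r(X,Y)=r(X,Z)\,r(Y,Z).
\end{equation}
This includes the degenerate cases of (\ref{pdcor}): if $r(X,Z)=1$, then $A_X$ is a positive multiple of $A_Z$, and both sides are true.

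Rescaling the $X_i$ separately, we see from Theorem~\ref{T1} that $a\in\cS$ if and only if
\begin{equation}\label{target}
\sum_{i,j=1}^kc_{ij}(a)\,u_iu_j\,r(X_i,X_j)=0
\end{equation}
for some nonconstant $X_i$ and some $u_i\in(0,1]$. To represent $u_i$, take variables $P_i,Q_i$ and prescribe $\R^*(P_i,P_i^*;Q_i)=1$. By (\ref{pdcor}) this says exactly that $r(P_i,Q_i)<1$. Put $u_i=1-r(P_i,Q_i)$.

We evaluate (\ref{target}) by an arithmetic circuit. It is built from disjoint \emph{cells}, each consisting of two or three new variables. A pair of variables within a cell is an \emph{edge}. Each edge has a rational \emph{scale} $\sigma\in(0,1)$, and its \emph{value} is $r/\sigma$. Let $\varepsilon$ be a small positive rational number. There are four kinds of cell.

\emph{Input cells.} For each pair $(Y_1,Y_2)$ of the form $(X_i,X_j)$ with $i<j$, or $(P_i,Q_i)$, take $Z_1,Z_2$ with
\begin{equation}\label{input}
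r(Z_1,Y_1)=r(Z_2,Y_2)=\tfrac14,\qquad \R^*(Z_1,Y_2;Y_1)=\R^*(Z_1,Z_2;Y_2)=0 .
\end{equation}
The scale is $1/16$. By (\ref{zero}) the value is $r(Y_1,Y_2)$. We call $Y_1,Y_2$ the \emph{sources} of $Z_1,Z_2$.

\emph{Free cells.} These are single edges of scale $\varepsilon$. We obtain the constants $1$ and $a$ by prescribing $r=\varepsilon$ and $r=\varepsilon a$ on free cells.

\emph{Product cells.} Here $\R^*(Z_1,Z_2;Z_3)=0$. The edges $Z_1Z_3$, $Z_2Z_3$, $Z_1Z_2$ have scales $\varepsilon,\varepsilon,\varepsilon^2$, so their values have the form $x,y,xy$.

\emph{Shift cells.} Here $\R^*(Z_1,Z_2;Z_3)=\rho:=\varepsilon^2/(1+\varepsilon^2)$, and the same edges have scales $\varepsilon,\varepsilon,\rho$. If the first two values both equal $x$, then
$$r(Z_1,Z_2)=\varepsilon^2x^2+\rho(1-\varepsilon^2x^2)=\rho(1+x^2),$$
so the third value is $1+x^2$.

A \emph{link} between an edge $Z_1Z_2$ of scale $\sigma$ and an edge $Z_3Z_4$ of scale $\tau$, in different cells, consists of the equations
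\begin{equation}\label{link}
\begin{gathered}
r(Z_2,Z_3)=\varepsilon\tau,\qquad r(Z_1,Z_4)=\varepsilon\sigma,\\
\R^*(Z_1,Z_3;Z_2)=\R^*(Z_1,Z_3;Z_4)=0 .
\end{gathered}
\end{equation}
If the two values are $x$ and $y$, the last two equations say that $r(Z_1,Z_3)=\varepsilon\sigma\tau x=\varepsilon\sigma\tau y$. To equate the values of any two edges, we join them by a chain of three links through two new free cells. Then no two cells share more than one link, and no link joins two input cells.

From a value $x\ge0$ we can now compute $\sqrt x$, and hence $1+x$. From values $x,y\ge1$ we can compute $xy$, $y/x$, and $x+y=x(1+y/x)$. Write (\ref{target}) in terms of $a$, $1+r(X_i,X_j)$ and $1+r(P_i,Q_i)$, all of which are at least $1$. Move the negative terms to the right and add $1$ to each side. This gives an equality between two fixed polynomials with positive integer coefficients. Compute both sides with cells and equate the results. The number of variables does not depend on $a$, and any random vectors satisfying this specification satisfy (\ref{target}).

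It remains to satisfy the specification when $a\in\cS$, for an $\varepsilon$ computable from $a$. This is done in Appendix~\ref{pT2}.
\end{proof}

\subsection{Discussion}
Graphical models are one motivation for pdCor in \cite{sr14}, and there the main interest is in which coefficients vanish. Nonzero values cannot be dispensed with in Theorem~\ref{T2}.

\begin{Proposition}\label{P3}
It is decidable whether finitely many statements of the forms $\R=0$, $\R\ne0$, $\R^*=0$ and $\R^*\ne0$, about pairs and triples from $X_1,\dots,X_k$, can be satisfied by nonconstant random vectors. The answer does not depend on the dimensions.
\end{Proposition}

\begin{proof}
The matrix $(r(X_i,X_j))$ is symmetric with entries in $[0,1]$ and unit diagonal, and rows $i$ and $j$ agree if its $(i,j)$ entry is $1$. Conversely, let $(m_{ij})$ be any matrix with these properties that satisfies the statements, read through (\ref{zero}). Then $(m_{ij}^{2s})$ satisfies them for every positive integer $s$. Identify indices with $m_{ij}=1$. For large $s$, the function $1+\sum_{i<j}m_{ij}^sx_ix_j$ is a probability density with respect to the uniform distribution on sign vectors. Its coordinates have $r(X_i,X_j)=m_{ij}^{2s}$. The existence of $(m_{ij})$ is decidable by Tarski's theorem.
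\end{proof}

\section{Examples and Applications}\label{S5}

\begin{Example}[No finite description]
For all sufficiently large $k$, the set of matrices $(\R^2(X_i,X_j))$ of $k$ nonconstant random vectors is not semialgebraic, whether the dimensions are prescribed or not. To see this, apply Theorem~\ref{T1} to the set $\cS$ of even numbers. If the set of matrices were semialgebraic, the real numbers $a$ for which (\ref{target}) is solvable would form a finite union of points and intervals. Such a set cannot contain all even and no odd positive integers. Larger $k$ follow by projection.
\end{Example}

\begin{Example}[No bound on the number of values]\label{ex2}
Take $\cS$ undecidable in Theorem~\ref{T2}. Each satisfiable specification in that family is satisfied by simple variables, but no computable function of $a$ bounds the number of values that they need. Indeed, the existence of a solution in which each variable has at most $m$ values is a first-order sentence about those values and their joint probabilities. With a computable bound, Tarski's theorem would decide $\cS$.
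\end{Example}

In contrast with Example~\ref{ex2}, polynomially many values suffice for approximation.

\begin{thm}\label{T3}
There is an absolute constant $C$ with the following property. Let $X_1,\dots,X_k$ be nonconstant real random variables with finite first moments, and let $0<\varepsilon<1$. Then there are nondecreasing functions $\varphi_i$, each with at most $C(k/\varepsilon)^7$ values, such that
$$|\R^2(\varphi_i(X_i),\varphi_j(X_j))-\R^2(X_i,X_j)|\le\varepsilon\qquad\text{for all }i,j.$$
\end{thm}

The proof is in Appendix~\ref{pT3}. With Tarski's theorem it gives an algorithm for the approximate problem. Given rational $\varepsilon$ and rational values for some or all of the $\R^2(X_i,X_j)$, the algorithm accepts if real variables attain these values, and rejects if no real variables attain them within $\varepsilon$.

\section{Summary}\label{S6}

At the sample level, the Hilbert space of \cite{sr14} accounts for all constraints among distance correlations of multivariate data. At the population level, orthogonality and linear dependence in the corresponding space can express any Diophantine equation. As a result, a fixed number of variables suffices to make both strict linear inequalities and the compatibility of partial distance correlations undecidable, in every dimension.

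Our results leave two neighboring problems open. Theorem~\ref{T1} concerns strict inequalities, and does not show that the validity of weak linear inequalities is undecidable. Theorem~\ref{T2} prescribes only some of the coefficients, and does not settle the recognition of a completely specified distance correlation matrix of real variables. We have not tried to make $k$ or $K$ small.

\appendix
\section{Proofs of statements}\label{App}

\subsection{Proof of Lemma~\ref{L2}}\label{pL2}
If the $Y_j$ are pairwise comonotone, take $Z=\sum Y_j$. Conversely, suppose that $d_Z=\sum d_{Y_j}$. Then each $Y_j$ is a function of $Z$. If $Z(\omega_1)\le Z(\omega_2)\le Z(\omega_3)$, the triangle inequality for $d_Z$ is an equality, so it is an equality for every $d_{Y_j}$. Thus $Y_j(\omega_2)$ lies between $Y_j(\omega_1)$ and $Y_j(\omega_3)$. Hence every $Y_j$ is a monotone function of $Z$.

For the last claim, suppose that $X$ is comonotone with both $Y$ and $-Y$. Then $Y$ agrees at any two points where $X$ differs. If $X$ is nonconstant, any two points are joined by at most two such steps, so $Y$ is constant. \hfill\qed

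\subsection{Proof of Lemma~\ref{L3}}\label{pL3}
Let $x_0<x_1$ be in the support of $B_1$ and $y_0<y_1$ in the support of $B_2$. Put $\alpha=x_1-x_0$ and $\beta=y_1-y_0$. It suffices to prove that $\alpha=\beta$ for every such choice. For small $\eta>0$, independence provides points $\omega_{ij}$ at which $(B_1,B_2)$ is within $\eta$ of $(x_i,y_j)$. These four points have three perfect matchings. The length of a matching is the sum of its two distances.

All three matchings have the same $d_S$-length. To see this, change the signs of $B_1,B_2$ and relabel the points so that $S$ is comonotone with both. Then
$$S(\omega_{00})\le S(\omega_{01})=S(\omega_{10})\le S(\omega_{11}),$$
and each length is $S(\omega_{11})-S(\omega_{00})$. The same argument applies to $D$.

The lengths for $d_{B_1}+d_{B_2}$ are $2\alpha+2\beta$, $2\alpha$ and $2\beta$, up to $O(\eta)$. By (\ref{pair}), the $d_R$-lengths are $c-2\alpha-2\beta$, $c-2\alpha$ and $c-2\beta$ for some $c$, up to $O(\eta)$. For four points on a line, the two longest matchings have equal length. Hence $\alpha-\beta=O(\eta)$, and we let $\eta\to0$. \hfill\qed

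\subsection{Proof of Lemma~\ref{L4}}\label{pL4}
We use one geometric fact. Suppose that $d_Z=d_Y+d_V$, that $Y(\omega_1)=Y(\omega_2)$, and that $V(\omega_2)=V(\omega_3)$. Then $d_Z(\omega_1,\omega_3)=d_Z(\omega_1,\omega_2)+d_Z(\omega_2,\omega_3)$. Since the norm is Euclidean,
\begin{equation}\label{between}
Z(\omega_2)\text{ lies on the segment from }Z(\omega_1)\text{ to }Z(\omega_3).
\end{equation}

\emph{Case 1: for $V=V_1$ or $V=V_2$, the conditional distribution of $V$ given $Y$ is degenerate with positive probability.} Choose $y$ so that the conditional distribution given $Y=y$ is carried by $\Omega$, makes $V$ equal to a constant $v$, and gives $X$ its unconditional distribution. Then the values of $X$ on $\Omega\cap\{V=v\}$ form a set of probability one for $X$. Since $V$ is nonconstant, there are $\omega_1,\omega_2$ with $X(\omega_1)=X(\omega_2)$ and $V(\omega_1)\ne v=V(\omega_2)$. Let $d_Z=d_X+d_V$. By (\ref{between}), with $X$ in place of $Y$, the vector $Z$ maps $\{V=v\}$ into the line through the distinct points $Z(\omega_1)$ and $Z(\omega_2)$. On that set $d_X=d_Z$, so $X$ lies almost surely on a line.

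\emph{Case 2: both conditional distributions are almost surely nondegenerate.} We derive a contradiction. There is a Borel set $\Gamma$ with $P(Y\in\Gamma)=1$ such that each of $V_1,V_2$ takes at least two values on $\Omega\cap\{Y=y\}$, for every $y\in\Gamma$. Fix $i\in\{1,2\}$ and let $d_Z=d_Y+d_{V_i}$. On $\Omega$ the vector $Z$ is an injective function of $(Y,V_i)$, and we identify a pair $(y,v)$ occurring in $\Omega$ with its image. Put
$$L_i(v)=\{y\in\Gamma:(y,v)\text{ occurs in }\Omega\}.$$

If $y\in L_i(v)$, then some $(y,\tilde v)$ with $\tilde v\ne v$ occurs. By (\ref{between}), all other points $(\tilde y,v)$ lie on one ray issuing from $(y,v)$. This cannot hold for each of three distinct points, so $|L_i(v)|\le2$.

Form a multigraph on $\Gamma$ with an edge $L_i(v)$ for each $v$ such that $|L_i(v)|=2$. The same argument with the coordinates exchanged shows that every vertex has degree at most two. Along a path with successive edges $v_1,v_2,\dots$, each term of
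$$(y_0,v_1),\ (y_1,v_1),\ (y_1,v_2),\ (y_2,v_2),\ \dots$$
lies strictly between its two neighbors. The terms therefore move along a line in one direction. So the multigraph has no cycles, and in particular no double edges.

Almost surely $Y\in L_1(V_1)\cap L_2(V_2)$. By independence there is a $v$ such that $L_1(V_1)$ meets $L_2(v)$ almost surely. Hence $Y$ is almost surely a point of $L_2(v)$ or a neighbor of such a point in the first graph. So $Y$ has finitely many values, and we may take $\Gamma$ to be the set of its atoms.

Each graph is now a finite forest with at least two vertices, so it has two vertices of degree at most one. Let $y$ be such a vertex of the $i$th graph. Since $V_i$ is nondegenerate given $Y=y$, the event $L_i(V_i)=\{y\}$ has positive probability. We can therefore choose $y_1\ne y_2$ so that the events $L_1(V_1)=\{y_1\}$ and $L_2(V_2)=\{y_2\}$ both have positive probability. These events are independent, yet on their intersection $y_1=Y=y_2$ almost surely. This is a contradiction. \hfill\qed

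\subsection{Proof of Proposition~\ref{P2}}\label{pP2}
We work on an atomless probability space and adjoin independent fair coins as needed. To make a two-valued variable binary or a unit, we pair it with an independent fair coin having the same two values, as described after (\ref{pair}). The new variable in an alignment is the signed sum from Lemma~\ref{L2}, which is nonconstant.

\emph{The frame.} Take disjoint events $E_-,E_+$ of probability $1/100$, and $E_0\subset E_-$ of probability $1/9900$. Put
\begin{gather*}
U_1=1-\one_{E_-},\qquad U_2=1-\one_{E_+\cup E_0},\qquad H=U_1U_2=1-\one_{E_-\cup E_+},\\
T=\one_{E_+},\qquad T_2=\one_{E_-\setminus E_0},\qquad S_0=U_1+U_2,\qquad R_0=|U_1-U_2|.
\end{gather*}
Then $U_1$ and $U_2$ are independent, $T\le U_1$, and $S_0$ is neutral. Since $d_T+d_{T_2}=d_{U_1-U_2}$, equation (\ref{frame}) is an instance of (\ref{pair}).

\emph{Brackets.} Call a simple variable $X$ \emph{pinned} if, for some $L>0$, we have $0\le X\le L$, with $X=0$ on $E_-$ and $X=L$ on $E_+$. Both $U_1$ and $T$ are pinned. For pinned $X$ put
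$$W=(X+L)H.$$
This variable is nonconstant and nonnegative, and it vanishes where $H=0$. It is therefore comonotone with $H$, $U_1$ and $U_2$, and so it is neutral. Up to symmetry,
\begin{equation}\label{linear}
(d_X-d_W)(\omega,\omega')=
\begin{cases}
-L,& H(\omega)=1,\ \omega'\in E_-;\\
-2X(\omega),& H(\omega)=1,\ \omega'\in E_+;\\
L,& \omega\in E_-,\ \omega'\in E_+;\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
As $L$ is the value of $X$ on $E_+$, the right side is linear in $X$. Thus every identity $\sum b_iX_i=0$ among pinned variables yields (\ref{bracket}).

Consequently every pinned indicator $F$ is an event variable, with $\bar F=U_1+T-F$, and $nF$ is a multiple of $F$ for every $n>0$.

\emph{The equations.} Take a solution of (\ref{dioph}) with $n_1=a$, and put $N_i=n_iT$. The bracketed equations among number variables hold. For an equation $n_in_j=n_l$, choose disjoint events $E_1,E_2,E_3\subset\{H=1\}$ of probabilities $1/(50n_l)$, $1/(50n_j)$ and $1/50$. Put $F_h=T+\one_{E_h}$ for $h=1,2,3$. Let $F_4$ indicate an event that contains $E_+$, avoids $E_-$, and contains half of the probability of each of $\{F_3=1\}$ and $\{F_3=0\}$. Then $F_4$ is pinned and independent of $F_3$.

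Each condition in (\ref{product}) now has the form $\ratio(nT;G,F)$ with $G=T+\one_{E}$ and $F=T+\one_{\tilde E}$. Here $E,\tilde E$ are disjoint subsets of $\{H=1\}$, with $P(E)=nP(\tilde E)$ and $P(E\cup\tilde E)\le1/25$. Choose a pinned indicator $C$ of mean $1/2$ that equals $1$ on $E\cup\tilde E$. Then $Q=C+2T-G-F$ is also a pinned indicator.

Let $X=0$ on $E_-$, let $X=n$ on $E_+\cup\tilde E$, and let $X$ be uniform on $\{0,\dots,n-1\}$ given $E$. Thus $X$ is uniform on $\{0,\dots,n\}$ given $E\cup\tilde E$. Each of $E_-$, $E_+$ and $E\cup\tilde E$ has probability less than $1/6$. We can therefore extend $X$ so that its distribution given either value of $C$ is
$$\tfrac13\delta_0+\tfrac13\delta_n+\tfrac13\,\mathrm{Uniform}\{0,\dots,n\}.$$
Put $Y=X+\one_E-n\one_{\tilde E}$ and $Z=X+C$. The variable $Y$ is a cyclic shift of $X$ on $E\cup\tilde E$ and equals $X$ elsewhere. So $X$ and $Y$ are each independent of $C$. Since $X$ is integer valued, $Z$ is comonotone with $X$. All three variables are pinned, and (\ref{ratio}) holds. This solves $\Sigma_a^0$.

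\emph{Uniform bounds.} Every variable constructed so far is of one of four types:
\begin{enumerate}
\item[(a)] a function of two independent two-valued variables, whose four joint probabilities are bounded below by an absolute constant;
\item[(b)] a pinned variable;
\item[(c)] a variable $W=(X+L)H$, which is at least $\Delta(W)/2$ where $H=1$ and zero elsewhere;
\item[(d)] a sum $W+H+U_i$, with $W$ as in (c).
\end{enumerate}
Types (a)--(c) satisfy (\ref{spread}) with an absolute constant. Comonotone variables have nonnegative covariance, so a comonotone sum of at most three variables satisfying (\ref{spread}) satisfies it with $q/3$. This covers type (d). Moreover, in all four types the minimum is attained with probability at least an absolute constant $q_0>0$.

\emph{The conditions of Lemma~\ref{L4}.} For each variable $X$ of $\Sigma_a^0$, let $Y$ be an independent fair coin with values $0,1$. Let $V_1,V_2$ indicate two independent events of probability $q_0/4$, both contained in $\{X=\min X,\ Y=0\}$. There is room, because that event has probability at least $q_0/2$. Each $-V_i$ is comonotone with $X$ and with $Y$. The new variables, including the four sums, satisfy (\ref{spread}) after $q$ is decreased. This solves $\Sigma_a$. \hfill\qed

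\subsection{Completion of the proof of Theorem~\ref{T2}}\label{pT2}
Let $a\in\cS$ and take $X_1,\dots,X_k$ from Proposition~\ref{P2}. Choose $u_i\in(0,1]$ proportional to $\V(X_i,X_i)$, so that (\ref{target}) holds. Let $P_i,Q_i$ be fair random signs with correlation $\sqrt{1-u_i}$. Every duplicate is set equal to its original.

The circuit now determines a value for every edge. Since its inputs lie in $[0,1]$, all values are bounded by a number $M\geq1$ computable from $a$ alone. Apart from (\ref{input}), it suffices to attain a given target $r(Z_\alpha,Z_\beta)\le\varepsilon M$ on each edge of a non-input cell and on three pairs for each link. No pair receives two targets, and no pair with a target consists of two input variables.

We use a coupling of Farlie--Gumbel--Morgenstern type. For each cell variable $Z_\alpha$, let $\xi_\alpha$ have the distribution of its source if $Z_\alpha$ is an input variable, and let it be a fair sign otherwise. Put $g_\alpha=(\xi_\alpha-\E\xi_\alpha)/\Delta(\xi_\alpha)$, so that $|g_\alpha|\le1$. Give the $\xi_\alpha$ the joint density
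\begin{equation}\label{fgm}
1+\sum_{\alpha<\beta}\theta_{\alpha\beta}\,g_\alpha g_\beta
\end{equation}
with respect to the product of their distributions, independently of all the sources. This is a probability density with the required marginals if $\sum|\theta_{\alpha\beta}|\le1$. By (\ref{ip}) and (\ref{cuts}),
$$\V^2(\xi_\alpha,\xi_\beta)=\theta_{\alpha\beta}^2\kappa_\alpha\kappa_\beta,\qquad
\kappa_\alpha=2\int\Cov(g_\alpha,\one_{\xi_\alpha>s})^2\,ds .$$
The covariance vanishes outside an interval of length $\Delta(\xi_\alpha)$. Its integral is $\Var(\xi_\alpha)/\Delta(\xi_\alpha)$, which is at least $q\Delta(\xi_\alpha)$ by (\ref{spread}). The Cauchy--Schwarz inequality gives $\kappa_\alpha\ge2q^2\Delta(\xi_\alpha)$. Also $\V(\xi_\alpha,\xi_\alpha)\le\Delta(\xi_\alpha)$, since double centering is an orthogonal projection. Hence
$$r(\xi_\alpha,\xi_\beta)=\lambda_{\alpha\beta}\theta_{\alpha\beta}^2,\qquad\lambda_{\alpha\beta}\ge4q^4,$$
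where $\lambda_{\alpha\beta}$ depends only on the marginals. Set $\theta_{\alpha\beta}=0$ on pairs without a target.

For a non-input variable put $Z_\alpha=\xi_\alpha$. For an input variable, let a new fair coin decide whether $Z_\alpha$ equals its source or $\xi_\alpha$. The coefficient $\V^2$ is a quadratic form in the difference between a joint distribution and the product of its marginals. Mixing a joint distribution equally with that product therefore divides $r$ by $4$. In an input cell we obtain
$$r(Z_h,Y_h)=\tfrac14,\qquad r(Z_1,Y_2)=\tfrac14r(Y_1,Y_2),\qquad r(Z_1,Z_2)=\tfrac1{16}r(Y_1,Y_2),$$
which gives (\ref{input}). On a pair with a target, $r(Z_\alpha,Z_\beta)$ equals $r(\xi_\alpha,\xi_\beta)$ or one quarter of it. Each target is thus attained with $0\le\theta_{\alpha\beta}\le\sqrt{\varepsilon M}/q^2$. If $\varepsilon\le q^4/(MK^4)$, then (\ref{fgm}) is a density, all targets are less than $1$, and the specification is satisfied. We may take $q$ rational, so such an $\varepsilon$ is computable from $a$. \hfill\qed

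\subsection{Proof of Theorem~\ref{T3}}\label{pT3}
Scale the variables so that $\V(X_i,X_i)=1$. A \emph{threshold} of $X_i$ is a number $s$ with $p_i(s):=P(X_i>s)\in(0,1)$. Let $e_{is}$ be the standardized indicator of $X_i>s$. Identify a finite measure $\mu$ on the thresholds of $X_i$ with the kernel $\int e_{is}\otimes e_{is}\,d\mu(s)$. For measures $\mu,\nu$ on the thresholds of $X_i,X_j$, the inner product of the kernels is
$$\langle\mu,\nu\rangle=\iint(\E\,e_{is}e_{jt})^2\,d\mu(s)\,d\nu(t).$$
By (\ref{cuts}), $-A_{X_i}$ corresponds to the finite measure $d\nu_i=2p_i(1-p_i)\,ds$. Every finitely supported positive measure corresponds in the same way to a nondecreasing step function of $X_i$. It suffices to approximate the Gram matrix of the $\nu_i$ by that of positive measures with few atoms.

Put $m_i(s)=\min(p_i(s),1-p_i(s))$. Say that $s$ has \emph{level} $h\ge1$ if $2^{-h-1}<m_i(s)\le2^{-h}$. Its \emph{side} records whether $p_i(s)\le1/2$. For events of probabilities $m\le\tilde m\le1/2$, the squared correlation is at most
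$$\frac{m(1-\tilde m)}{\tilde m(1-m)}\in\bigl[(m/\tilde m)^2,\ m/\tilde m\bigr],$$
with equality if they are nested. So thresholds of levels $h$ and $l$ have squared correlation at most $2^{1-|h-l|}$. Two thresholds of one variable with the same level and side have squared correlation at least $1/4$. If $\mu[h]$ denotes the mass of level $h$, it follows that every positive measure satisfies
\begin{equation}\label{levels}
\tfrac18\sum_h\mu[h]^2\le\|\mu\|^2\le6\sum_h\mu[h]^2 .
\end{equation}

Let $1\le g<\ell$ be integers. Delete all levels in $g$ consecutive residue classes modulo $\ell$. By averaging and (\ref{levels}), the classes can be chosen so that the deleted part of every $\nu_i$ has squared norm at most $48kg/\ell$. The remaining levels form blocks $I$ of length less than $\ell$, and levels in different blocks differ by more than $g$. For two measures carried by these blocks, each with $\sum_h\mu[h]^2\le8$, the pairs of distinct blocks contribute at most
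\begin{equation}\label{cross}
8\sum_{|h|>g}2^{1-|h|}=32\cdot2^{-g}
\end{equation}
to the inner product.

Let $G_I$ be the Gram matrix of the restrictions $\nu_i|_I$. Take a finite partial sum of $\sum_IG_I$ that is entrywise within $2^{-g}$ of the full sum. By Carath\'eodory's theorem for cones, it equals $\sum_I\gamma_IG_I$ with $\gamma_I\ge0$ and at most $k^2$ nonzero coefficients. Put $\mu_i=\sum_I\sqrt{\gamma_I}\,\nu_i|_I$. Applying (\ref{levels}) in each block gives
$$\sum_h\mu_i[h]^2\le8\sum_I\gamma_I(G_I)_{ii}\le8.$$
Using (\ref{cross}) for the undeleted parts of the $\nu_i$ and for the $\mu_i$, we find
$$|\langle\mu_i,\mu_j\rangle-\langle\nu_i,\nu_j\rangle|=O\bigl(\sqrt{kg/\ell}+2^{-g}\bigr).$$

The measure $\mu_i$ is carried by at most $k^2\ell$ levels, so its total mass is at most $\sqrt{8k^2\ell}$. Divide each level and side into $N$ classes, in each of which $m_i$ varies by a factor of at most $2^{1/N}$. Move the mass of each class to one of its thresholds. For $s,t$ in the same class,
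$$\|e_{is}\otimes e_{is}-e_{it}\otimes e_{it}\|^2\le2(1-2^{-2/N})\le3/N.$$
So $\mu_i$ moves by at most $\sqrt{24k^2\ell/N}$ in norm.

Take $g$, $\ell$ and $N$ to be sufficiently large constant multiples of $\log(2/\varepsilon)$, $kg/\varepsilon^2$ and $k^2\ell/\varepsilon^2$, respectively, rounded up. The new Gram matrix is then within $\varepsilon/4$ of the original one, and within $\varepsilon$ after its diagonal is normalized. Each measure has at most $2k^2\ell N=O(k^6\varepsilon^{-6}\log^2(2/\varepsilon))$ atoms. \hfill\qed

\end{document}
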